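\documentclass[reqno,11pt,letterpaper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\HJ}{\mathcal H}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\eps}{\varepsilon}

\title{Implicit Bias of the JKO Scheme by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Jordan--Kinderlehrer--Otto (JKO) scheme is the implicit Euler method for
Wasserstein gradient flow on an energy $J$ over a Riemannian manifold. Halmos
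and Hanin found that, with step size $\eta$, it follows the gradient flow on
\[
J^\eta=J-\frac\eta4|\partial J|^2
\]
up to an error $O(\eta^2)$. We give a short proof. It rests on one lemma,
obtained by completing a square: once $J$ is linearized, the JKO objective is
a squared Wasserstein distance, up to a constant and a small error. Using the
lemma twice gives consistency and stability together. We need no derivative of
$W_2$, no optimal map, no curvature bound and no expansion of the iterates in
$\eta$. The theorem as originally printed needs repair, as two counterexamples
show. We therefore interpolate the iterates and state explicit regularity and
stability hypotheses. Our argument also covers the working assumptions of the
original proof. For the free energy on a closed manifold with smooth data, we
give a version with no further hypotheses and a relative entropy error
$O(\eta^4)$.
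\end{abstract}

\maketitle

\section{Introduction}

Sampling, variational inference and many models of diffusion lead to the problem
\[
\rho_*\in\argmin_{\rho\in P_{ac}(M)}J(\rho).
\]
Here $(M,g)$ is a complete connected Riemannian manifold without boundary,
$P_2(M)$ is the space of probability measures with finite second moment, and
$P_{ac}(M)\subset P_2(M)$ consists of those with a density. Steepest descent on
$J$ in the Wasserstein metric $W_2$ is the equation
\begin{equation}\label{eq:GF}
\partial_t\rho^\GF_t=\dv\big(\rho^\GF_t\,\nabla\psi(\rho^\GF_t)\big),
\qquad \psi=\frac{\delta J}{\delta\rho}.
\end{equation}
Jordan, Kinderlehrer and Otto \cite{JKO} discretized it by
\begin{equation}\label{eq:JKO}
\rho_{k+1}\in\argmin_{\sigma\in P_{ac}(M)}\;
J(\sigma)+\frac1{2\eta}W_2^2(\rho_k,\sigma).
\end{equation}
In the convex setting of \cite[Theorem 4.0.4]{AGS}, and for initial data of
finite slope, $\rho_k$ lies within $O(\eta)$ of $\rho^\GF_{k\eta}$.

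Backward error analysis asks which nearby flow the iterates follow more
closely. For gradient descent on a function $E$, the answer is gradient flow on
$E+\frac\eta4|\nabla E|^2$ \cite{BD,SDBD}. Halmos and Hanin
\cite[Theorem 2]{HH} found the answer for \eqref{eq:JKO}. Their argument, the
only one we know of, posits an expansion of the iterates in $\eta$. It inserts
this into second order functional Taylor series for $J$ and $W_2^2$ and matches
coefficients in the optimality condition. The present article replaces these
computations by a comparison of values of the objective.

\subsection{Main Result: Second Order Accuracy of the JKO-Flow}

We keep the differentiability assumption (A5)(i)--(ii) of \cite{HH}. Write
$C^m(M)$ for the functions whose derivatives of order at most $m$ are
continuous and bounded.

\begin{itemize}
\item[\textbf{(A)}] For some $m\ge2$ and $c_0>0$ there is an open subset $U$ of
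$\{\rho\in C^m(M):\int\rho=1\}$, made of densities $\rho\ge c_0$, on which $J$
has a first variation $\psi(\rho)\in C^m(M)$. The map $\psi:U\to C^m(M)$ is
differentiable, and $\int\sigma_1\,D\psi(\rho)[\sigma_2]$ is symmetric in the
mean zero functions $\sigma_1,\sigma_2\in C^m(M)$.
\end{itemize}

\begin{definition}[Modified Energy]
For $\rho\in U$ set
\[
|\partial J(\rho)|^2=\int_M|\nabla\psi(\rho)|^2\,d\rho,\qquad
J^\eta(\rho)=J(\rho)-\frac\eta4|\partial J(\rho)|^2.
\]
Following \cite{HH}, we call Wasserstein gradient flow on $J^\eta$ the
\emph{JKO-flow}. When $\dv(\rho\nabla\psi(\rho))\in C^m(M)$, we also set
\begin{equation}\label{eq:h}
h(\rho)=D\psi(\rho)\big[\dv(\rho\nabla\psi(\rho))\big]
-\tfrac12|\nabla\psi(\rho)|^2 .
\end{equation}
\end{definition}

Lemma \ref{lem:var} below shows that
$\delta J^\eta/\delta\rho=\psi+\frac\eta2h$. We denote by $\bar\rho_t$ any
curve with $\bar\rho_{k\eta}=\rho_k$ that is a constant speed $W_2$ geodesic on
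each interval $[k\eta,(k+1)\eta]$.

\begin{theorem}[Implicit Bias of the JKO Scheme]\label{thm:main}
For all $K,T>0$ there exist $C,\eta_0>0$ with the following property. Let
$\eta\le\eta_0$ and $n=\lceil T/\eta\rceil$. Let $J$ satisfy \textup{(A)}, and
let $\rho_0,\dots,\rho_n$ satisfy \eqref{eq:JKO}. Suppose that:
\begin{itemize}
\item[\textbf{(B1)}] \textup{(Regular flow)} The JKO-flow $\rho^\eta_t$ from
$\rho_0$ exists on $[0,n\eta]$ as a $C^1$ curve in $U$. Along it $\psi$ and $h$
are defined and $C^1$ in $(t,x)$, and the fields
\[
\nabla\psi,\quad\nabla^2\psi,\quad\nabla h,\quad\nabla^2h,\quad
\nabla\partial_th,\quad\nabla D\psi[\dv(\rho^\eta_t\nabla h)]
\]
are continuous and bounded by $K$.
\item[\textbf{(B2)}] \textup{(Differentiability at the iterates)} For
$1\le k\le n$, the energy has a first variation $\psi(\rho_k)$ at $\rho_k$,
whose spatial derivatives of orders $1,2,3$ are continuous and bounded by $K$.
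\item[\textbf{(B3)}] \textup{(Second variation bounded below)} For
$1\le k\le n$, $\nu=\rho_k$ and $\mu=\rho^\eta_{k\eta}$,
\[
\int_M\big(\psi(\nu)-\psi(\mu)\big)\,d(\nu-\mu)
\ge-K\,W_2(\nu,\mu)\big(W_2(\nu,\mu)+\eta^2\big).
\]
\end{itemize}
Then
\begin{equation}\label{eq:main}
\sup_{t\in[0,T]}W_2(\rho^\eta_t,\bar\rho_t)\le C\eta^2 .
\end{equation}
In particular, $W_2(\rho^\eta_{k\eta},\rho_k)\le C\eta^2$ whenever $k\eta\le T$.
\end{theorem}

In (B2), having a first variation means only that
$\frac{d}{d\eps}J(\rho_k+\eps(\sigma-\rho_k))|_{\eps=0+}
=\int\psi(\rho_k)\,d(\sigma-\rho_k)$ for every smooth compactly supported
probability density $\sigma$. This is automatic if $\rho_k\in U$.

Theorem \ref{thm:main} differs from the printed statement of
\cite[Theorem 2]{HH}, which is false as it stands. The changes are as follows.

\textbf{(Interpolation)} The printed estimate has $\rho_{\lfloor t/\eta\rfloor}$
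in place of $\bar\rho_t$. The two agree at grid times. In between, the flow
moves a distance of order $\eta$ while $\rho_{\lfloor t/\eta\rfloor}$ stands
still (\S\ref{sec:ce1}).

\textbf{(Hypotheses)} We do not use (A1)--(A4) or (A5)(iii) of \cite{HH}. In
particular, we do not assume first order convergence. We add (B1)--(B3). Some
addition is unavoidable, because (A1)--(A5) do not imply the estimate even at
grid times (\S\ref{sec:ce2}). We do not claim that our hypotheses are the
weakest possible, but each replaces something used in
\cite[\S2 and Appendix B]{HH}. That proof presumes that the JKO-flow exists and
is regular, and it expands $J$ around the iterates. Conditions (B1) and (B2)
make these two requirements quantitative. It also uses an ansatz for the
iterates and a Lipschitz bound on the flow map. Condition (B3) replaces both.
Remark \ref{rem:HH} proves \eqref{eq:main} under those working assumptions as
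well, and Remark \ref{rem:EVI} treats the convex setting of \cite{AGS}.

\textbf{(Geometry)} The constants depend only on $K$ and $T$. As in \cite{HH},
the bound $\rho\ge c_0$ forces $M$ to have finite volume. Our two estimates,
Lemma \ref{lem:key} and Proposition \ref{prop:step}, do not use (A) and hold on
every complete manifold, including $\R^d$.

\textbf{(Earlier Work)} The energy $J^\eta$, the formula for its first
variation and its link with a Hamilton--Jacobi operator are due to \cite{HH}.
Completing a square against a solution of the Hamilton--Jacobi equation is the
classical verification argument of optimal control \cite{FS}. The dual
description of a JKO step by that equation is also well known; see for instance
\cite{CGT}. Cherf et al.\ \cite{Cherf} prove a sharp Lipschitz bound for the
JKO map on $\R^d$ under convexity along generalized geodesics. Like us, they
track the square root of the optimality gap of a proximal objective. Chu and
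Jacobs \cite{CJ} prove an $O(\eta^2)$ rate for a different, trapezoidal scheme
when $J$ has a smooth lift to $L^2$. We use neither result.

\subsection{Illustrative Examples}

\begin{itemize}
\item \textbf{Potential and Interaction Energies.} Let $M$ be closed, let
$\rho_0$ be smooth and positive, and let
$J(\rho)=\int E\,d\rho+\frac12\iint G\,d\rho\,d\rho$ with $E,G$ smooth and $G$
symmetric. Then
\[
\psi=E+\int G(\cdot,y)\,\rho(dy),\qquad
h=-\int\langle\nabla_yG(\cdot,y),\nabla\psi(y)\rangle\,\rho(dy)
-\tfrac12|\nabla\psi|^2 .
\]
All their spatial derivatives are bounded uniformly in $\rho$ and are
$W_2$-Lipschitz in $\rho$. Thus the JKO-flow exists by Picard iteration, and
(B1) and (B2) hold. The left side of (B3) is $\iint G\,d(\nu-\mu)^{\otimes2}$,
which is at least $-\|\nabla_x\nabla_yG\|_\infty W_2^2(\nu,\mu)$. No convexity
is needed.

\item \textbf{Entropy, KL Divergence, Porous Medium and Barycenter Energies.}
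These are convex along mixtures $(1-\theta)\mu+\theta\nu$. For $\mu,\nu\in U$
the left side of (B3) is therefore nonnegative, which is the monotonicity
condition of Lasry and Lions \cite{LL}. Only regularity remains to be checked.
\end{itemize}

\subsection{The Free-Energy Functional and Langevin Dynamics}

For the entropy, the existence of the JKO-flow is a serious assumption. Its
linearization at the uniform density is
$\partial_t\sigma=\Delta\sigma+\frac\eta2\Delta^2\sigma$, which is backward
parabolic at high frequencies. We can avoid this problem by evaluating the
correction $h$ along the base flow \eqref{eq:GF}. This changes the velocity by
$O(\eta^2)$ and gives a linear, well-posed equation.

\begin{theorem}[Implicit Bias for the Free Energy]\label{thm:free}
Let $M$ be closed, $E$ smooth, $\beta,T>0$, and $\rho_0$ smooth and positive.
Let $J(\rho)=\int E\,d\rho+\beta^{-1}\int\rho\log\rho$, and let $\mu_t$ solve
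\begin{equation}\label{eq:lag}
\partial_t\mu_t=\beta^{-1}\Delta\mu_t
+\dv\Big(\mu_t\nabla\Big(E+\frac\eta2h(\rho^\GF_t)\Big)\Big),\qquad\mu_0=\rho_0 .
\end{equation}
There exists $C$ such that, for all sufficiently small $\eta$,
\[
\sup_{t\in[0,T]}W_2(\mu_t,\bar\rho_t)\le C\eta^2,\qquad
\max_{k\eta\le T}\KL(\rho_k\|\mu_{k\eta})\le C\eta^4 .
\]
Both bounds also hold with the exact JKO-flow in place of $\mu_t$, provided it
satisfies \textup{(B1)}.
\end{theorem}

Nothing is assumed here about the regularity of the iterates, the convexity of
$E$ or the curvature of $M$.

\section{Strategy of Proof of Theorem \ref{thm:main}}\label{sec:strategy}

Put $e_k=W_2(\rho_k,\rho^\eta_{k\eta})$. We will prove the one-step estimate
\begin{equation}\label{eq:step}
e_{k+1}\le(1+C\eta)\,e_k+C\eta^3 .
\end{equation}
Since $e_0=0$, it gives $e_k\le Ck\eta^3(1+C\eta)^k=O(\eta^2)$ for $k\le n$.

Fix the current iterate $\rho$. For a Lipschitz function $\varphi$, consider
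the JKO objective of the \emph{linear} energy $\int\varphi\,d\sigma$ and the
square root of its optimality gap:
\begin{equation}\label{eq:FN}
F_\varphi(\sigma)=2\eta\int_M\varphi\,d\sigma+W_2^2(\rho,\sigma),\qquad
N_\varphi(\sigma)=\Big(F_\varphi(\sigma)-\inf_{P_2(M)}F_\varphi\Big)^{1/2}.
\end{equation}
Lemma \ref{lem:key} says that $N_\varphi(\sigma)$ is the distance from $\sigma$
to an explicit push-forward of $\rho$, up to the errors allowed in
\eqref{eq:step}. Let $\nu=\rho_{k+1}$ and $\mu=\rho^\eta_{(k+1)\eta}$. We use
the lemma twice.
\begin{enumerate}
\item \emph{Linearize at the flow.} For $\varphi=\psi(\mu)$, the push-forward is
by the map that carries $\rho^\eta_{k\eta}$ to $\mu$. Hence
$N_{\psi(\mu)}(\mu)$ measures the old error $e_k$.
\item \emph{Linearize at the iterate.} The measure $\nu$ minimizes
$F_{\psi(\nu)}$. Hence $N_{\psi(\nu)}(\mu)$ measures the new error $e_{k+1}$.
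\end{enumerate}
The two objectives differ by a linear term, which (B3) controls. This proves
\eqref{eq:step}.

\medskip
\noindent\textbf{Outline of the Remaining Sections.} Section \ref{sec:ce} gives
the two counterexamples. Appendix \ref{sec:background} fixes notation and lists
the standard facts we use. Appendix \ref{sec:proof} proves Theorem
\ref{thm:main}, and Appendix \ref{sec:free} proves Theorem \ref{thm:free}.

\section{Counterexamples to the Printed Statement}\label{sec:ce}

Besides (A), the hypotheses (A1)--(A5) of \cite{HH} ask that $J$ be proper and
lower semicontinuous, that \eqref{eq:GF} have a regular solution in $U$, and
that the iterates approximate it to order $\eta$. In both examples below,
$M=\R/2\pi\mathbb Z$ and $\rho_0$ is uniform.

\subsection{Between Grid Times}\label{sec:ce1}
Let $J(\rho)=\int\cos x\,\rho(dx)$. This smooth potential energy satisfies
(A1)--(A5) and is $1$-Lipschitz for $W_2$. For $t\le\eta$ we have
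$\frac{d}{dt}J(\rho^\eta_t)=-\frac12+O(\eta)$. At $t=\eta/2$, therefore,
\[
W_2(\rho^\eta_t,\rho_{\lfloor t/\eta\rfloor})\ge J(\rho_0)-J(\rho^\eta_t)
=\frac\eta4+O(\eta^2).
\]

\subsection{At Grid Times}\label{sec:ce2}
For each large $j$, let $\nu_j$ be a mixture of $\rho_0$ and the uniform law on
a half circle, chosen so that $W_2(\nu_j,\rho_0)=\eps_j:=2^{-j}$. Set
$J(\nu_j)=-\eps_j^{4/3}$ and $J=0$ elsewhere. Sublevel sets at negative levels
are finite, so $J$ is lower semicontinuous. Since $J$ vanishes on continuous
densities, (A) holds with $\psi=0$, and both flows stay at $\rho_0$.

Each JKO step reduces to minimizing a continuous function on the compact set
$\{\rho_0\}\cup\{\nu_j\}_j$. A step that moves must lower $J$, so it goes to
some $\nu_j$ from a point within $\eps_j/2$ of $\rho_0$. This requires
$\eps_j^2/(8\eta)\le\eps_j^{4/3}$. All iterates thus stay within
$(8\eta)^{3/2}$ of $\rho_0$, and (A1)--(A5) hold.

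Now take $\eta=\frac34\eps_j^{2/3}$. The function
$\eps\mapsto\eps^2/(2\eta)-\eps^{4/3}$ has its unique minimum on $[0,\infty)$
at $\eps_j$. Hence $\rho_1=\nu_j$ and
$W_2(\rho_1,\rho^\eta_\eta)=(4\eta/3)^{3/2}$, which is not $O(\eta^2)$.

\appendix

\section{Background and Notation}\label{sec:background}

We use three standard facts. For the first two, see
\cite[Chapters 6 and 7]{Villani}.

\begin{itemize}
\item[(F1)] We have
$W_2^2(\rho,\sigma)=\min\,\eta\,\Ex\int_0^\eta|\dot\gamma_s|^2ds$, where the
minimum is over random absolutely continuous paths with $\gamma_0\sim\rho$ and
$\gamma_\eta\sim\sigma$. The constant speed geodesics from $\rho$ to $\sigma$
are the curves $s\mapsto\mathrm{law}(\gamma_s)$ given by the minimizers.
\item[(F2)] The function $W_2^2(\rho,\cdot)$ is convex along mixtures, as one
sees by mixing couplings. Smooth compactly supported densities are dense in
$P_2(M)$.
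\item[(F3)] Suppose a vector field $v_s$ and its derivative $\nabla v_s$ are
continuous and bounded by $L$. Then its flow maps $X_s$ are $C^1$
diffeomorphisms. The maps $X_s^{\pm1}$ are $e^{Ls}$-Lipschitz, and so are the
corresponding push-forwards on $P_2(M)$. A $C^1$ solution of
$\partial_s\mu_s+\dv(\mu_sv_s)=0$ satisfies $\mu_s=(X_s)_\#\mu_0$.
\end{itemize}

From now on, $C$ and all implied constants depend only on $K$ and $T$, and
$\eta\le1$ is small in terms of $K$ and $T$. For $a,b\ge0$ we write
\[
a\approx b\qquad\text{if}\qquad|a-b|\le C(\eta b+\eta^3).
\]
This relation is symmetric and transitive, at the cost of enlarging $C$.
Moreover,
\begin{equation}\label{eq:sqrt}
a^2=b^2+O(\eta b^2+\eta^3b+\eta^6)\quad\Longrightarrow\quad a\approx b .
\end{equation}
Indeed, if $b\ge\eta^3$ we use $|a-b|\le|a^2-b^2|/b$, and otherwise both $a$
and $b$ are $O(\eta^3)$.

\section{Implicit Bias of the JKO Scheme}\label{sec:proof}

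We start with the computation from \cite[Theorem 4]{HH} that identifies the
velocity of the JKO-flow.

\begin{lemma}[First Variation of the Modified Energy]\label{lem:var}
Under \textup{(A)}, we have $\delta J^\eta/\delta\rho=\psi+\frac\eta2h$ wherever
$h$ is defined.
\end{lemma}

\begin{proof}
The derivative of $|\partial J|^2$ in a mean zero direction $\sigma\in C^m(M)$ is
\[
\int|\nabla\psi|^2\sigma+2\int\langle\nabla\psi,\nabla D\psi[\sigma]\rangle\rho
=\int|\nabla\psi|^2\sigma-2\int D\psi[\sigma]\dv(\rho\nabla\psi)
=-2\int h\sigma .
\]
The integration by parts is valid because all terms are bounded and $M$ is
complete with finite volume. The last equality is the symmetry of $D\psi$.
\end{proof}

Write $\HJ u=\partial_su-\frac12|\nabla u|^2$ for the reverse-time
Hamilton--Jacobi operator.

\begin{definition}[Admissible Pair]
A pair $(\psi_s,h_s)$ of $C^1$ functions on $[0,\eta]\times M$ is
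\emph{admissible} if $\nabla\psi,\nabla^2\psi,\nabla h,\nabla^2h,
\nabla\partial_sh$ are continuous and bounded by $C$, and
\[
|\nabla(\HJ\psi-h)|\le C\eta .
\]
Its \emph{flow} $X_s$ is the flow of the vector field
$-\nabla(\psi_s+\frac\eta2h_s)$.
\end{definition}

\begin{lemma}[The Optimality Gap is a Squared Distance]\label{lem:key}
Let $(\psi_s,h_s)$ be admissible with flow $X_s$, and put $\varphi=\psi_\eta$.
For all $\rho,\sigma\in P_2(M)$, the quantity $N_\varphi$ of \eqref{eq:FN}
satisfies
\begin{equation}\label{eq:key}
N_\varphi(\sigma)\approx W_2\big(\sigma,(X_\eta)_\#\rho\big).
\end{equation}
Moreover, every constant speed geodesic $(\sigma_s)_{s\in[0,\eta]}$ from $\rho$
to $\sigma$ satisfies
\begin{equation}\label{eq:geo}
W_2\big(\sigma_s,(X_s)_\#\rho\big)
\le C\,W_2\big(\sigma,(X_\eta)_\#\rho\big)+C\eta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Set $u_s=\psi_s+(\eta-s)h_s$, and let $Z_s$ be the flow of $-\nabla u_s$. Then
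$u_\eta=\varphi$, and
\[
r:=\HJ u=(\HJ\psi-h)
+(\eta-s)\big(\partial_sh-\langle\nabla\psi,\nabla h\rangle\big)
-\tfrac12(\eta-s)^2|\nabla h|^2
\]
is $C\eta$-Lipschitz in space. We first prove both claims with $Z$ in place
of $X$.

\textbf{Step 1: Completing the square.} Along any absolutely continuous path,
\[
\frac{d}{ds}u_s(\gamma_s)+\frac12|\dot\gamma_s|^2
=\frac12|\dot\gamma_s+\nabla u_s(\gamma_s)|^2+r_s(\gamma_s).
\]
For a random path of finite expected energy with $\gamma_0\sim\rho$,
integration gives
\begin{align*}
A(\gamma)&:=\Ex\Big[2\eta\varphi(\gamma_\eta)
+\eta\int_0^\eta|\dot\gamma_s|^2ds\Big]\\
&\phantom{:}=2\eta\int u_0\,d\rho
+\eta\,\Ex\int_0^\eta|\dot\gamma_s+\nabla u_s(\gamma_s)|^2ds
+2\eta\,\Ex\int_0^\eta r_s(\gamma_s)\,ds .
\end{align*}
By (F1), $F_\varphi(\sigma)$ is the minimum of $A$ over paths with
$\gamma_\eta\sim\sigma$.

Write $\gamma_s=Z_s(\zeta_s)$ and $\eps^2=\eta\,\Ex\int_0^\eta|\dot\zeta_s|^2ds$.
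Then $\dot\gamma_s+\nabla u_s(\gamma_s)=DZ_s\,\dot\zeta_s$, so the middle term
is $(1+O(\eta))\eps^2$ by (F3). By (F3) and Cauchy--Schwarz,
\begin{equation}\label{eq:tube}
\Ex\,d\big(\gamma_s,Z_s(\gamma_0)\big)^2\le C\,\Ex\,d(\zeta_s,\zeta_0)^2
\le C\eps^2 .
\end{equation}
Replacing $r_s(\gamma_s)$ by $r_s(Z_s(\gamma_0))$ therefore changes the last
term by $O(\eta^3\eps)$. Hence
\[
A(\gamma)=c+\eps^2+O(\eta\eps^2+\eta^3\eps),
\]
where $c$ does not depend on $\gamma$. A constant path $\zeta$ gives $A=c$,
while always $A\ge c+\frac12\eps^2-C\eta^3\eps\ge c-C\eta^6$. Thus
$\inf F_\varphi=c+O(\eta^6)$, and \eqref{eq:sqrt} yields
\[
\big(A(\gamma)-\inf F_\varphi\big)^{1/2}\approx\eps .
\]
Now minimize both sides over paths with $\gamma_\eta\sim\sigma$, that is, with
$\zeta_\eta\sim(Z_\eta^{-1})_\#\sigma$. By (F1) and (F3),
\[
N_\varphi(\sigma)\approx W_2\big(\rho,(Z_\eta^{-1})_\#\sigma\big)
\approx W_2\big((Z_\eta)_\#\rho,\sigma\big).
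\]
If $\gamma$ represents a geodesic from $\rho$ to $\sigma$, then
$A(\gamma)=F_\varphi(\sigma)$, so $\eps\approx N_\varphi(\sigma)$. Then
\eqref{eq:tube} gives \eqref{eq:geo} for $Z$.

\textbf{Step 2: Averaging.} It remains to show that, for all $x\in M$,
\begin{equation}\label{eq:avg}
d\big(X_s(x),Z_s(x)\big)\le C\eta^2,\qquad
d\big(X_\eta(x),Z_\eta(x)\big)\le C\eta^3 .
\end{equation}
The second bound holds because the mean of $\eta-s$ over $[0,\eta]$ is
$\eta/2$. This is what fixes the coefficient in $J^\eta$.

Let $b(s)=s(\eta-s)/2$. For $\theta\in[0,1]$, let $X^\theta_s$ be the flow of
\[
v^\theta_s=-\nabla\big(\psi_s+\tfrac\eta2h_s\big)-\theta\,b'(s)\nabla h_s,
\]
so that $X^0=X$ and $X^1=Z$. Write $D_s$ for the covariant derivative along
$s\mapsto X^\theta_s(x)$. The field $\xi_s=\partial_\theta X^\theta_s(x)$ solves
\[
D_s\xi=\nabla_\xi v^\theta-b'\nabla h,\qquad\xi_0=0 .
\]
Since $|b'|\le\eta$, Gr\"onwall's inequality gives $|\xi_s|\le C\eta^2$.
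Consequently,
\[
D_s(\xi+b\nabla h)=\nabla_\xi v^\theta+b\,D_s\nabla h=O(\eta^2).
\]
As $b(0)=b(\eta)=0$, we get $|\xi_\eta|\le C\eta^3$. Integrating the two bounds
on $\xi$ over $\theta$ proves \eqref{eq:avg}.
\end{proof}

\begin{prop}[One-Step Estimate]\label{prop:step}
Let $(\psi_s,h_s)$ be admissible with flow $X_s$. Let $\mu_0\in P_2(M)$, and put
$\mu=(X_\eta)_\#\mu_0$ and $\varphi=\psi_\eta$. Let $\nu$ be a JKO step from
$\rho$ at which $J$ has a first variation $\chi$ as in \textup{(B2)}. Put
$e=W_2(\nu,\mu)$ and suppose that
\begin{equation}\label{eq:mono}
\int(\chi-\varphi)\,d(\nu-\mu)\ge-Ke(e+\eta^2).
\end{equation}
Then $e\le(1+C\eta)\,W_2(\rho,\mu_0)+C\eta^3$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:key} and (F3),
\begin{equation}\label{eq:old}
N_\varphi(\mu)\approx W_2\big((X_\eta)_\#\mu_0,(X_\eta)_\#\rho\big)
\approx W_2(\mu_0,\rho).
\end{equation}

Next, let $\sigma$ be a smooth compactly supported probability density. The
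minimality of $\nu$ and (F2) give, for $0<\eps<1$,
\[
0\le2\eta\big[J(\nu+\eps(\sigma-\nu))-J(\nu)\big]
+\eps\big[W_2^2(\rho,\sigma)-W_2^2(\rho,\nu)\big].
\]
Dividing by $\eps$ and letting $\eps\to0$, we find
$F_\chi(\nu)\le F_\chi(\sigma)$. Such $\sigma$ are dense and $F_\chi$ is
continuous, so $N_\chi(\nu)=0$. The time-independent pair
$(\chi,-\frac12|\nabla\chi|^2)$ is admissible; call its flow $Y_s$. Lemma
\ref{lem:key} gives $W_2(\nu,(Y_\eta)_\#\rho)\le C\eta^3$, and hence
\begin{equation}\label{eq:new}
a:=N_\chi(\mu)\approx W_2\big(\mu,(Y_\eta)_\#\rho\big)\approx e .
\end{equation}

Finally, by \eqref{eq:mono} and \eqref{eq:new},
\begin{align*}
a^2=F_\chi(\mu)-F_\chi(\nu)
&=F_\varphi(\mu)-F_\varphi(\nu)-2\eta\int(\chi-\varphi)\,d(\nu-\mu)\\
&\le N_\varphi(\mu)^2+C\eta^6+Ca(\eta a+\eta^3).
\end{align*}
For nonnegative numbers, $a^2\le p^2+aq$ implies $a\le p+q$. Thus
$a\le N_\varphi(\mu)+C(\eta a+\eta^3)$, and the claim follows from
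\eqref{eq:old} and \eqref{eq:new}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $k<n$. For $s\in[0,\eta]$, put $\mu_s=\rho^\eta_{k\eta+s}$,
$\psi_s=\psi(\mu_s)$ and $h_s=h(\mu_s)$. By Lemma \ref{lem:var},
\[
\partial_s\mu_s=\dv\big(\mu_s\nabla(\psi_s+\tfrac\eta2h_s)\big).
\]
The chain rule $\partial_s\psi_s=D\psi[\partial_s\mu_s]$ and \eqref{eq:h} give
\[
\HJ\psi-h=\frac\eta2D\psi\big[\dv(\mu_s\nabla h_s)\big].
\]
So $(\psi_s,h_s)$ is admissible by (B1), and $\mu_s=(X_s)_\#\mu_0$ by (F3). By
(B2) and (B3), Proposition \ref{prop:step} applies with $\rho=\rho_k$ and
$\nu=\rho_{k+1}$. It gives \eqref{eq:step}, so $e_k\le C\eta^2$ for all $k\le n$.

For intermediate times, (F3) gives $W_2(\mu_s,(X_s)_\#\rho_k)\le Ce_k$. Applying
\eqref{eq:geo} with $\sigma=\rho_{k+1}$, we conclude that
\[
W_2(\bar\rho_{k\eta+s},\mu_s)\le C(e_k+e_{k+1}+\eta^2)\le C\eta^2 .\qedhere
\]
\end{proof}

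\begin{remark}[The Working Assumptions of Halmos and Hanin]\label{rem:HH}
Theorem \ref{thm:main} remains true if (B3) is replaced by the following three
conditions, which make precise what is used in \cite{HH}.
\begin{enumerate}
\item The JKO-flow $\Phi_s$, restarted at each $\rho_k$, satisfies (B1) on
$[0,\eta]$.
\item The function $\psi(\rho_{k+1})-\psi(\Phi_\eta\rho_k)$ is
$K\eta^2$-Lipschitz. This is the ansatz
$\rho_{k+1}=\Phi_\eta\rho_k+O(\eta^2)$ at the level of velocities.
\item The map $\Phi_\eta$ is $(1+K\eta)$-Lipschitz for $W_2$.
\end{enumerate}
Indeed, (2) gives \eqref{eq:mono} for $\mu=\Phi_\eta\rho_k$. By (1),
Proposition \ref{prop:step} applies with $\mu_0=\rho=\rho_k$ and yields
$W_2(\rho_{k+1},\Phi_\eta\rho_k)\le C\eta^3$. Then (3) gives \eqref{eq:step}.
\end{remark}

\begin{remark}[The Convex Setting]\label{rem:EVI}
In the notation of Proposition \ref{prop:step}, both (B2) and (B3) may be
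replaced by the following inequalities at each step:
\begin{align*}
2\eta J(\nu)+W_2^2(\rho,\nu)+(1-K\eta)e^2&\le2\eta J(\mu)+W_2^2(\rho,\mu),\\
J(\mu)+\int\varphi\,d(\nu-\mu)-Ke^2&\le J(\nu).
\end{align*}
The first is the discrete variational inequality of
\cite[Theorem 4.1.2]{AGS}. The second follows from the subgradient inequality
of a $\lambda$-convex energy, since $\nabla^2\varphi$ is bounded. Together they
give $(1-3K\eta)e^2\le F_\varphi(\mu)-F_\varphi(\nu)\le N_\varphi(\mu)^2$, and
\eqref{eq:step} follows from \eqref{eq:old}.
\end{remark}

\section{Implicit Bias for the Free Energy}\label{sec:free}

We test the JKO problem against a single competitor and use the invariance of
$\KL$ under diffeomorphisms. This is a discrete form of the relative entropy
method \cite{Yau}; see \cite{GMN} for its use with a Lagrangian discretization.

\begin{proof}[Proof of Theorem \ref{thm:free}]
We may take $\psi(\rho)=E+\beta^{-1}\log\rho$. Put $\psi_t=\psi(\mu_t)$ and
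$h_t=h(\rho^\GF_t)$. By the chain rule, $h_t=\HJ\psi(\rho^\GF_t)$. Constants may
now depend on $M,E,\beta,\rho_0$ and $T$.

We use classical linear parabolic theory \cite{Friedman}. On a closed manifold,
a uniformly parabolic linear equation with smooth coefficients and data has a
unique smooth solution. Each $C^j$ norm of the solution is at most a constant
times a $C^{j'}$ norm of the initial datum and the source. The constant is
uniform over families with smoothly bounded coefficients and a common
ellipticity bound.

Thus $\rho^\GF$ and $\mu$ are bounded in every $C^j([0,T+1]\times M)$, uniformly
in $\eta\le1$. By the maximum principle, they are also uniformly bounded away
from zero. Their difference solves the Fokker--Planck equation with zero initial
datum and source $\frac\eta2\dv(\mu_t\nabla h_t)$, so it is $O(\eta)$ in every
$C^j$. Hence $(\psi_t,h_t)$ is admissible on each interval
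$[k\eta,(k+1)\eta]$ with $k<n=\lceil T/\eta\rceil$, and by \eqref{eq:lag} its
flow transports $\mu_t$. We use nothing else about $\mu_t$, so what follows
also applies to an exact JKO-flow satisfying (B1).

Fix $k<n$. Let $\rho=\rho_k$ and $\varphi=\psi_{(k+1)\eta}$, and let $X$ be the
flow map over this step, so that $X_\#\mu_{k\eta}=\mu_{(k+1)\eta}$. For every
$\sigma\in P_{ac}(M)$,
\[
2\eta J(\sigma)+W_2^2(\rho_k,\sigma)
=F_\varphi(\sigma)+\frac{2\eta}\beta\KL(\sigma\|\mu_{(k+1)\eta}).
\]
Put $D_k=\KL(\rho_k\|\mu_{k\eta})$ and $a_k=N_\varphi(\rho_{k+1})$. We compare
the minimizer $\rho_{k+1}$ with $X_\#\rho_k$. Invariance gives
$\KL(X_\#\rho_k\|\mu_{(k+1)\eta})=D_k$, and Lemma \ref{lem:key} gives
$N_\varphi(X_\#\rho_k)\le C\eta^3$. Therefore
\[
a_k^2+\frac{2\eta}\beta D_{k+1}\le\frac{2\eta}\beta D_k+C\eta^6 .
\]
Since $D_0=0$, summing yields $D_k\le C\eta^4$ and $\sum_{k<n}a_k^2\le C\eta^5$.

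Lemma \ref{lem:key} also gives $W_2(\rho_{k+1},X_\#\rho_k)\approx a_k$. By (F3),
the errors $e_k=W_2(\rho_k,\mu_{k\eta})$ then satisfy
\[
e_{k+1}\le(1+C\eta)e_k+C(a_k+\eta^3).
\]
By Cauchy--Schwarz, $\sum_{k<n}a_k\le(Cn\eta^5)^{1/2}\le C\eta^2$, so
$e_k\le C\eta^2$. The last paragraph of the proof of Theorem \ref{thm:main}
extends this bound to all $t\in[0,T]$.
\end{proof}

\end{document}
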